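# Distributed Maximization of the Algebraic Connectivity of a Network with Scalar Messages in a Nearly Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $N$ nodes of an undirected network divides one unit of gain among its ports, with the aim of maximizing the algebraic connectivity. Zhang, Wei, Yi and Hu treat a relaxation of this semidefinite program (SDP) by a primal-dual flow. Their messages consist of $N(N+1)/2$ numbers, and no convergence rate is given. We present a randomized primal-dual iteration for the unrelaxed SDP in which neighbours exchange one number per round. With high probability it reaches a relative duality gap $\varepsilon$ in $O(\varepsilon^{-8}\ln^8(N/\varepsilon)/\sqrt{\lambda^*})$ rounds, where $\lambda^*$ is the unknown optimal value. The bound holds on every connected graph, whatever its degrees and eigenvalue multiplicities. We also show that order $1/\sqrt{\lambda^*}$ rounds can be necessary, even with messages of unlimited length.

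## 1. Introduction

The algebraic connectivity of a network is a concave function of its edge weights, so one may hope that the nodes can maximize it among themselves by a primal-dual method. Zhang, Wei, Yi and Hu (2017) study the case in which every node has a unit budget of port gains. They relax the resulting SDP into a smooth program. Their theorem asserts that a projected gradient flow of the augmented Lagrangian converges asymptotically to a saddle point of the relaxation. Each node sends a symmetric $N\times N$ matrix to its neighbours at every step, a cost that these authors regard as unavoidable on general graphs. Flows of this type are analysed for nonsmooth objectives by Niederländer and Cortés (2016) and Ozaslan et al. (2024), and are accelerated by Boţ and Nguyen (2021). Applied to this formulation, they still need a matrix at every node.

Other distributed methods rely on eigenvector estimates or local subproblems. Boyd et al. (2006) meet the same SDP in the design of gossip protocols and give a decentralized subgradient method with an asymptotic guarantee. Simonetto et al. (2013) obtain a monotone increase of the connectivity of a robotic network. Kempton et al. (2015) and Xu and Jabbari (2025) adapt weights through distributed estimates of eigenpairs. In the centralized literature, the dual problem is known as the SDP relaxation of the constant $\lambda_\infty$ of Bobkov et al. (2000); see Louis et al. (2013). Lau et al. (2024) solve closely related problems by the matrix multiplicative weights method of Arora and Kale (2016). Their number of iterations is inversely proportional to the optimal value, and every iteration involves a matrix exponential.

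We strengthen the guarantee of Zhang et al. for the same problem and the same local information, using a different iteration.

- The limit solves the original SDP and its dual.
- A message is a single number, and the work of a node in a round is proportional to its degree.
- The number of rounds is $1/\sqrt{\lambda^*}$ times a polynomial in $\ln N$ and $1/\varepsilon$.
- This dependence on $\lambda^*$ is optimal.

We know of no earlier method with short messages that attains this bound. The main step is to replace the Laplacian by a bounded function of it that is again a Laplacian. This reduces the SDP to a few low-dimensional problems, which we solve at a rate independent of the degrees.

Several tools are borrowed. The combination of multiplicative weights with random projection is that of Arora and Kale (2016). Playing against auxiliary graphs of bounded degree follows Khandekar et al. (2009). Resolvents of nonlinear Laplacians are studied by Ameranis et al. (2023), among others. Minimizing out the less smooth block in an accelerated method appears in Diakonikolas and Orecchia (2018). Our inner step combines iterative refinement (Adil et al., 2019) with the growth rule for positive linear programs of Luby and Nisan (1993) and Young (2001).

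## 2. Preliminaries and Notations

The graph $\mathcal G$ is connected and has nodes $1,\dots,N$, with $N\ge2$. Node $i$ has neighbour set $\mathcal N(i)$ and degree $d_i$. The symbol $\sum_{ij}$ denotes a sum over the *ports*, that is, the ordered pairs $(i,j)$ with $j\in\mathcal N(i)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_{op}$ for the spectral norm, and $P=I-\mathbf 1\mathbf 1^T/N$. The rows of $U\in\mathbb R^{N\times r}$ are $u_1,\dots,u_N$, and row $i$ is stored at node $i$. For a symmetric matrix that annihilates $\mathbf 1$, $\lambda_2$ denotes its smallest eigenvalue on $\mathbf 1^\perp$. All constants in $O(\cdot)$ are absolute.

A node knows $N$, its own label and those of its neighbours. In one synchronous *round*, node $i$ sends one real number to each neighbour and performs $O(d_i)$ operations. An operation is an arithmetic operation, a comparison, an evaluation of $\exp$ or $\ln$, or a Gaussian draw. As in Zhang et al. (2017), arithmetic is exact.

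The following facts are standard.

**Lemma 1.**

(a) (Saad, 2003) Let $0<a<b$ and $0<\zeta\le1/2$. There is a polynomial $q$ of degree $O(\sqrt{b/a}\,\ln(1/\zeta))$ with $q(0)=1$ and $|q|\le\zeta$ on $[a,b]$. For $\hat q(t)=(1-q(t))/t$, the Chebyshev iteration computes $\hat q(B)u$ by a three-term recurrence, using one product with $B$ per degree.

(b) (Nesterov, 2004) Let $\phi$ be $\mu$-strongly convex, with $\ell$-Lipschitz gradient and minimizer $A^*$. Put $\theta=\sqrt{\mu/\ell}$ and $V(A,Z)=\phi(A)-\phi(A^*)+\frac\mu2\|Z-A^*\|^2$. From any pair $(A,Z)$, the step
$$
Y=\frac{A+\theta Z}{1+\theta},\qquad A^+=Y-\frac{\nabla\phi(Y)}{\ell},\qquad Z^+=(1-\theta)Z+\theta Y-\frac\theta\mu\nabla\phi(Y)\tag{1}
$$
gives $V(A^+,Z^+)\le(1-\theta)V(A,Z)$.

(c) (Golden–Thompson; see Bhatia, 1997) For symmetric $B,B'$, one has $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$.

(d) (Wainwright, 2019) If $\xi$ is chi-squared with $r$ degrees of freedom and $0<t<1$, then $\Pr(|\xi/r-1|\ge t)\le2e^{-rt^2/8}$.

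To check the one-step form of (b), put $g=\nabla\phi(Y)$. Expand $\|Z^+-A^*\|^2$, and use $\theta(Z-Y)=Y-A$ and $\phi(A^+)\le\phi(Y)-\|g\|^2/(2\ell)$. This bounds $V(A^+,Z^+)+\phi(A^*)$ by
$$
(1-\theta)\Big[\phi(Y)+\langle g,A-Y\rangle+\tfrac\mu2\|Z-A^*\|^2\Big]+\theta\Big[\phi(Y)+\langle g,A^*-Y\rangle+\tfrac\mu2\|Y-A^*\|^2\Big],
$$
and strong convexity gives the claim.

## 3. Problem Formulation and Primal-Dual Iteration

We begin with an auxiliary saddle point problem, to which the SDP is reduced in Section 5. Fix $C\in\mathbb R^{N\times r}$ and
$$
0<\eta\le\frac1{100},\qquad \frac1{2N^2}\le\sigma\le4,\qquad \alpha=\frac{\ln(3N)}{\eta},\qquad \beta=\frac{\alpha}{\alpha-1}.
$$
In particular $\alpha\ge1/\eta\ge100$.

In dimension $d\le N$, let $\mathcal B=\{p\ge0:\|p\|_\beta\le1\}$. This set is a slight enlargement of the simplex, since Hölder's inequality gives
$$
\sum_jp_j\le d^{1/\alpha}\le e^\eta\qquad(p\in\mathcal B).\tag{2}
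$$
For $y\ge0$ we have $\max_{p\in\mathcal B}\langle p,y\rangle=\|y\|_\alpha$. The maximum is attained at $\pi(y)$, where $\pi(y)_j=(y_j/\|y\|_\alpha)^{\alpha-1}$ for $y\ne0$ and $\pi(0)_j=1/d$.

Split each node $i$ into a *sender* with value $a_i\in\mathbb R^r$ and a *receiver* with value $u_i\in\mathbb R^r$. For gains $p_i=(p_{ij})_{j\in\mathcal N(i)}\in\mathcal B$, put
$$
J_p(A,U)=\sum_{ij}p_{ij}\|a_i-u_j\|^2+\alpha\|A-U\|^2+\sigma\|U-C\|^2 .
$$
The auxiliary problem is
$$
\underset{A,U}{\text{minimize}}\quad J(A,U):=\max_{p_1,\dots,p_N\in\mathcal B}J_p(A,U).\tag{3}
$$
The maximum is attained at the gains $p(A,U)$ given by $p_i=\pi\big((\|a_i-u_j\|^2)_{j\in\mathcal N(i)}\big)$. Lemma 2 below shows that $J$ is differentiable and that
$$
\nabla J(A,U)=\nabla J_p(A,U)\quad\text{for }p=p(A,U).\tag{4}
$$
Each node can therefore compute its rows of $\nabla J$ in $O(r)$ rounds.

The gains leaving a sender add up to at most $e^\eta$, but those entering a receiver may add up to its degree. For this reason we accelerate in $A$ only. The minimization in $U$ uses the following step, in which every receiver finds its own step length.

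**Receiver step** (with $A$ fixed).

1. Node $j$ computes $g_j=\nabla_{u_j}J(A,U)$ and $\gamma_j=\|g_j\|$. It sets $s_j=\gamma_j/(2(\alpha+\sigma+N))$.
2. The following *sweep* is repeated $\lceil4\alpha\log_2N\rceil$ times. The nodes compute
$$
p_i(s)=\pi\big((\|a_i-u_j\|^2+s_j^2)_{j\in\mathcal N(i)}\big),\qquad m_j(s)=\alpha+\sigma+\sum_{i\in\mathcal N(j)}p_{ij}(s).
$$
Then every node $j$ with $4s_jm_j(s)\le\gamma_j$ multiplies $s_j$ by $2^{1/(2\alpha)}$.
3. Every node $j$ with $\gamma_j>0$ replaces $u_j$ by $u_j-s_jg_j/(9\alpha\gamma_j)$.

A sweep takes two rounds, so a receiver step takes $O(r+\alpha\ln N)$ rounds.

**Iteration for (3).** For a large absolute constant $c$, let
$$
n_1=\lceil c\,\alpha^2\ln(N/\eta)\rceil,\qquad n_2=\lceil c\sqrt{\alpha/\sigma}\,\ln(N/\eta)\rceil .
$$
Starting from $A=Z=0$, perform $n_2$ steps (1) with $\mu=\sigma/2$ and $\ell=38\alpha$. In place of $\nabla\phi(Y)$ use $\nabla_AJ(Y,U)$, where $U$ results from $n_1$ receiver steps at $Y$ started from $U=0$. At the final $A$, compute $U$ in the same way. Return $A$, $U$ and $p(A,U)$.

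## 4. Convergence Analysis

We first show that the linearization error of one sender's term is controlled, from above and from below, by the lengths of the perturbations alone.

**Lemma 2.** Let $x_j,\delta_j\in\mathbb R^r$ for $j=1,\dots,d$. Put $y_j=\|x_j\|^2$, $p^0=\pi(y)$, $|\delta|=(\|\delta_j\|)_j$ and
$$
\omega(p)=\|y\|_\alpha-\langle p,y\rangle,\qquad R(s)=\max_{p\in\mathcal B}\Big\{\sum_jp_js_j^2-\omega(p)\Big\}.
$$
Then $\Delta=\big\|(\|x_j+\delta_j\|^2)_j\big\|_\alpha-\|y\|_\alpha-2\sum_jp_j^0\langle x_j,\delta_j\rangle$ satisfies
$$
4\alpha\,R\Big(\frac{|\delta|}{4\sqrt\alpha}\Big)\le\Delta\le R\big(3\sqrt\alpha\,|\delta|\big).\tag{5}
$$

**Proof.** We claim that for $p\in\mathcal B$,
$$
\sum_jy_j\Big(\sqrt{p_j}-\sqrt{p^0_j}\Big)^2\le\alpha\,\omega(p).\tag{6}
$$
This is trivial for $y=0$, so by homogeneity let $\|y\|_\alpha=1$. Then
$$
\omega(p)\ge\sum_j\big(y_j^\alpha/\alpha+p_j^\beta/\beta-p_jy_j\big).
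$$
Terms with $y_j=0$ are nonnegative. For any other term write $p_j=t\,p_j^0$, so that the term equals $y_j^\alpha(1/\alpha+t^\beta/\beta-t)$. From $t^\beta\ge t+(\beta-1)t\ln t$ and $t\ln t\ge2t-2\sqrt t$ we obtain
$$
\frac1\alpha+\frac{t^\beta}\beta-t\ \ge\ \frac{t\ln t-t+1}{\alpha}\ \ge\ \frac{(\sqrt t-1)^2}{\alpha}.
$$
Since $y_j^\alpha=y_jp_j^0$, this proves (6).

Put $F(p)=\sum_j(p_j-p_j^0)\langle x_j,\delta_j\rangle$ and $T(p)=\sum_j(p_j+p_j^0)\|\delta_j\|^2$. By (6) and the Cauchy–Schwarz inequality, $F^2\le2\alpha\omega T$. Hence
$$
2|F|\le\omega/2+4\alpha T,\qquad |F|\le2\alpha\omega+T/4.\tag{7}
$$
Expanding the squares gives
$$
\Delta=\max_{p\in\mathcal B}\Big\{-\omega(p)+2F(p)+\sum_jp_j\|\delta_j\|^2\Big\}.\tag{8}
$$
For $p\in\mathcal B$, let $\hat p=(p+p^0)/2\in\mathcal B$, so that $\omega(\hat p)=\omega(p)/2$. By the first inequality in (7), the expression in (8) is at most
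$$
-\omega(\hat p)+(8\alpha+2)\sum_j\hat p_j\|\delta_j\|^2\le R(3\sqrt\alpha\,|\delta|).
$$
For the lower bound, insert $\hat p$ in (8) and use the second inequality in (7):
$$
\Delta\ge-\frac{\omega(p)}2+F(p)+\frac{T(p)}2\ge\frac14\sum_jp_j\|\delta_j\|^2-4\alpha\,\omega(p).
$$
Maximizing over $p$ completes the proof. ∎

The maximum defining $R(s)$ is attained at $\pi((y_j+s_j^2)_j)$. Since $\omega\ge0$ on $\mathcal B$ and $\omega(p^0)=0$, we also have
$$
0\le R(s)\le\|(s_j^2)_j\|_\alpha,\qquad R(ts)\le t^2R(s)\quad(0\le t\le1).\tag{9}
$$
Thus $0\le\Delta\le9\alpha\|(\|\delta_j\|^2)_j\|_\alpha$. Summing over the senders proves (4) and shows that $\nabla J$ is $O(\alpha N)$-Lipschitz.

Define $\phi(A)=\min_UJ(A,U)$.

**Proposition 3.** A receiver step multiplies $J(A,U)-\phi(A)$ by at most $1-1/(72\alpha^2)$.

**Proof.** Let $R_i$ and $\omega_i$ be the functions of Lemma 2 for the vectors $x_j=a_i-u_j$, $j\in\mathcal N(i)$. For $s\in\mathbb R^N_+$ put
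$$
\mathcal R(s)=\sum_iR_i\big((s_j)_{j\in\mathcal N(i)}\big)+(\alpha+\sigma)\|s\|^2 .
$$
Summing (5) and adding the quadratic terms gives, for all $\delta\in\mathbb R^{N\times r}$,
$$
4\alpha\,\mathcal R\Big(\frac{|\delta|}{4\sqrt\alpha}\Big)\le J(A,U+\delta)-J(A,U)-\langle g,\delta\rangle\le\mathcal R(3\sqrt\alpha\,|\delta|).\tag{10}
$$

We first show that throughout the sweeps
$$
2s_jm_j(s)\le\gamma_j.\tag{11}
$$
If $\gamma_j=0$, then $s_j$ stays zero. Let $\gamma_j>0$. Initially (11) holds because $p_{ij}\le1$. The denominators in $p_{ij}(s)$ are positive and never decrease. So $m_j$ cannot increase in a sweep that leaves $s_j$ unchanged. In a sweep that raises $s_j$, the product $s_jm_j$ starts at no more than $\gamma_j/4$ and grows by at most the factor $2^{1/(2\alpha)}2^{(\alpha-1)/\alpha}<2$. This proves (11).

By (11), a positive $s_j$ grows in total by at most the factor $1+N/(\alpha+\sigma)\le N$. It is therefore raised in at most $2\alpha\log_2N$ sweeps. In all other sweeps, which form at least half of the total, $2s_jm_j>\gamma_j/2$. Let $s^k$ be the vector at the start of sweep $k$. It follows that the average over $k$ of $2s_j^km_j(s^k)$ is at least $\gamma_j/4$.

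Let $z\in\mathbb R^N_+$. Use the gains $p(s^k)$ in the maxima that define $\mathcal R(z)$, and recall that they are optimal for $\mathcal R(s^k)$. This gives
$$
\mathcal R(z)\ge\mathcal R(s^k)+\sum_jm_j(s^k)\big(z_j^2-(s_j^k)^2\big)\ge\sum_j2s_j^km_j(s^k)\,(z_j-s_j^k).
$$
Now let $s$ be the final vector and $\Gamma=\langle\gamma,s\rangle$. Averaging over $k$, and using (11) and $s^k\le s$, we get
$$
\mathcal R(z)\ge\tfrac14\langle\gamma,z\rangle-\Gamma .
$$
Since $\alpha\ge16$, the left inequality of (10) yields, for every $\delta$,
$$
J(A,U+\delta)-J(A,U)\ge\Big(\frac{\sqrt\alpha}4-1\Big)\langle\gamma,|\delta|\rangle-4\alpha\Gamma\ge-4\alpha\Gamma .
$$
Hence $J(A,U)-\phi(A)\le4\alpha\Gamma$.

On the other hand, $\omega_i\ge0$ and (11) give $\mathcal R(s)\le\sum_jm_j(s)s_j^2\le\Gamma/2$. The step actually taken has $|\delta|=s/(9\alpha)$ and $\langle g,\delta\rangle=-\Gamma/(9\alpha)$. By (9) and (10), it lowers $J$ by at least
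$$
\frac{\Gamma}{9\alpha}-\frac{\mathcal R(s)}{9\alpha}\ge\frac{\Gamma}{18\alpha}\ge\frac{J(A,U)-\phi(A)}{72\alpha^2}.\qquad∎
$$

**Proposition 4.** The iteration for (3) takes
$$
O\big(\sigma^{-1/2}\alpha^{5/2}(r+\alpha\ln N)\ln^2(N/\eta)\big)
$$
rounds. If $c$ is large enough, its output $(A,U,p)$ satisfies
$$
J(A,U)\le\min_{A',U'}J_p(A',U')+\eta\sigma\|C\|^2.\tag{12}
$$

**Proof.** The number of rounds is $O(n_1n_2(r+\alpha\ln N))$, as claimed. The case $C=0$ is trivial. Multiplying $C$ by a positive number multiplies $A$, $Z$, $U$ and $s$ by that number and leaves all gains unchanged. We may thus assume $\|C\|=1$.

We have $\alpha\|A-U\|^2+\sigma\|U\|^2\ge\frac\sigma3(\|A\|^2+\|U\|^2)$. So $J_p$, $J$ and $\phi$ are $\mu$-strongly convex with $\mu=\sigma/2$.

Let $U_A$ minimize $J(A,\cdot)$. A change of $a_i$ perturbs all vectors of sender $i$ equally. By (5), (9) and $d_i^{1/\alpha}\le2$,
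$$
\phi(A+\delta)\le J(A+\delta,U_A)\le\phi(A)+\langle\nabla_AJ(A,U_A),\delta\rangle+19\alpha\|\delta\|^2.
$$
As $\phi$ is convex, it follows that $\nabla\phi(A)=\nabla_AJ(A,U_A)$ and that this gradient is $\ell$-Lipschitz with $\ell=38\alpha$. Lemma 1(b) therefore applies to exact steps.

It remains to control the errors. Call a quantity *moderate* if it is at most a fixed power of $N/\eta$, with an exponent that does not depend on $c$. The numbers $\alpha$, $1/\mu$ and $1/\theta$ are moderate. Initially
$$
V\le2\phi(0)\le2J(0,0)=2\sigma\le8.
$$

Suppose $V\le8$ before some step. By strong convexity, $\|A^*\|$, $\|A\|$ and $\|Z\|$ are moderate, and hence so are $\|Y\|$ and $J(Y,0)$. Proposition 3 gives
$$
\frac\mu2\|U-U_Y\|^2\le J(Y,U)-\phi(Y)\le(N/\eta)^{-c/72}J(Y,0).
$$
Because $\nabla J$ is $O(\alpha N)$-Lipschitz, the computed pair $(A^+,Z^+)$ differs from the exact one by at most a moderate multiple of $(N/\eta)^{-c/144}$.

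The function $V$ is nonnegative and has an $\ell$-Lipschitz gradient. Thus $\|\nabla V\|^2\le2\ell V$, and $\sqrt V$ is $\sqrt{\ell/2}$-Lipschitz. Consequently
$$
\sqrt{V(A^+,Z^+)}\le(1-\theta/2)\sqrt{V(A,Z)}+\zeta,
$$
where $\zeta$ is a moderate multiple of $(N/\eta)^{-c/144}$. For large $c$ we have $\zeta\le\theta$, so the bound $V\le8$ persists. After $n_2$ steps,
$$
\sqrt V\le\sqrt8\,(N/\eta)^{-c/18}+2\zeta/\theta .
$$

The last $n_1$ receiver steps obey the same estimate as before. Hence the distance from the output $(A,U)$ to the minimizer of $J$ is at most a moderate multiple of $(N/\eta)^{-c/144}$, and so is $\|\nabla J(A,U)\|$. For large $c$ this gives $\|\nabla J(A,U)\|^2\le\eta\sigma^2$.

By (4), $J_p$ has the same value and gradient as $J$ at $(A,U)$. Strong convexity now yields
$$
\min J_p\ge J(A,U)-\frac{\|\nabla J(A,U)\|^2}{2\mu}\ge J(A,U)-\eta\sigma.\qquad∎
$$

## 5. Distributed Algebraic Connectivity Maximization

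We now turn to the network problem. It is first rewritten in terms of a resolvent of the Laplacian and then reduced to a short sequence of problems (3).

### 5.1 Motivation and Modeling

In the model of Zhang et al. (2017), node $i$ assigns a gain $w_{ij}$ to its port towards $j$, and the edge $\{i,j\}$ has weight $w_{ij}+w_{ji}$. With $E_{ij}=(e_i-e_j)(e_i-e_j)^T$, the feasible gains and the Laplacian are
$$
\mathcal W=\Big\{w\ge0:\sum_{j\in\mathcal N(i)}w_{ij}=1\text{ for all }i\Big\},\qquad L_w=\sum_{ij}w_{ij}E_{ij}.
$$
Their unrelaxed problem is
$$
\lambda^*=\max_{w\in\mathcal W}\lambda_2(L_w),\tag{P}
$$
and its dual is
$$
\text{minimize }\sum_iv_i\quad\text{subject to}\quad\Phi\succeq0,\ \ \operatorname{tr}\Phi=1,\ \ \Phi\mathbf 1=0,\ \ \langle E_{ij},\Phi\rangle\le v_i\ \text{ for all ports}.\tag{D}
$$
Feasible points satisfy $\lambda_2(L_w)\le\langle L_w,\Phi\rangle\le\sum_iv_i$.

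The dual matrix will be stored in factored form. For $U\in\mathbb R^{N\times r}$ let
$$
Q(U)=\sum_i\max_{j\in\mathcal N(i)}\|u_i-u_j\|^2,\qquad\rho(U)=\frac{Q(U)}{\|PU\|^2},
$$
with $\rho(U)=\infty$ if $PU=0$. When $PU\neq0$, the point
$$
\Phi=\frac{PUU^TP}{\|PU\|^2},\qquad v_i=\max_{j\in\mathcal N(i)}\langle E_{ij},\Phi\rangle\tag{13}
$$
is feasible for (D) and has value $\rho(U)$. In particular $\rho(U)\ge\lambda^*$ for every $U$.

**Proposition 5.**

(a) $N^{-2}\le\lambda^*\le4$.

(b) The diameter of $\mathcal G$ is $O(\ln N/\sqrt{\lambda^*})$.

(c) Let $w\in\mathcal W$, $0<\sigma\le4$, $0<\zeta\le1/2$ and $M_w=\sigma(L_w+\sigma I)^{-1}$. There is a symmetric matrix $\tilde M$ with $\|\tilde M-M_w\|_{op}\le\zeta$ that can be applied to a vector in $O(\sigma^{-1/2}\ln(1/\zeta))$ rounds.

**Proof.** (a) Since $\operatorname{tr}L_w=2N$, we have $\lambda^*\le2N/(N-1)\le4$. For the lower bound, let every non-root node of a spanning tree put all its gain on the port towards its parent. A unit vector $u\perp\mathbf 1$ has two entries that differ by at least $N^{-1/2}$. The Cauchy–Schwarz inequality along the tree path between them gives $u^TL_wu\ge N^{-2}$.

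For (b) and (c), let $D$ be the diagonal part of $L_w$, so that $D_{jj}=1+\sum_iw_{ij}$. Multiply $u_j^2\le2u_i^2+2(u_i-u_j)^2$ by $w_{ij}$ and sum over the ports. This gives the middle one of the inequalities
$$
I\preceq D,\qquad D\preceq3I+2L_w,\qquad L_w\preceq2D,\tag{14}
$$
and the other two are immediate.

(b) Take $w$ optimal. For $u\perp\mathbf 1$, part (a) and (14) give $u^TDu\le(11/\lambda^*)\,u^TL_wu$. So $B=D^{-1/2}L_wD^{-1/2}$ has a simple zero eigenvalue, and its other eigenvalues lie in $[\lambda^*/11,2]$. The projector onto its kernel has entries $\sqrt{D_{ii}D_{jj}}/(2N)\ge1/(2N)$. Take $q$ from Lemma 1(a) for this interval, with $\zeta=1/(4N)$. Then no entry of $q(B)$ vanishes, so the diameter is at most $\deg q$. This last argument is due to Chung et al. (1994).

(c) By (14), $\frac\sigma8D\preceq L_w+\sigma I\preceq6D$. Apply Lemma 1(a) on $[\sigma/8,6]$ to $B=D^{-1/2}(L_w+\sigma I)D^{-1/2}$, and put $\tilde M=\sigma D^{-1/2}\hat q(B)D^{-1/2}$. Then $(1-\zeta)M_w\preceq\tilde M\preceq(1+\zeta)M_w$, and $0\preceq M_w\preceq I$. A product with $B$ takes one round. ∎

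### 5.2 Problem Equivalence

For $\sigma>0$, let $\chi(t)=t/(t+\sigma)$ with $\chi(\infty)=1$, and put
$$
H_w=\chi(L_w)=I-M_w .
$$
Since $\lambda_2(H_w)=\chi(\lambda_2(L_w))$, problem (P) is equivalent to maximizing $\lambda_2(H_w)$ over $\mathcal W$. The new problem is better scaled: $0\preceq H_w\preceq I$, and the optimal value is of order one when $\sigma$ is of the order of $\lambda^*$. It also keeps the two properties of $L_w$ that we need.

**Proposition 6.** The map $w\mapsto H_w$ is concave in the semidefinite order. Moreover, $M_w$ has nonnegative entries, and for every matrix $C$ with $N$ rows,
$$
\langle C,H_wC\rangle=\sum_{a<b}[M_w]_{ab}\,\|c_a-c_b\|^2.\tag{15}
$$

**Proof.** Minimizing a quadratic function gives
$$
\sigma\langle C,H_wC\rangle=\min_U\big\{\langle U,L_wU\rangle+\sigma\|U-C\|^2\big\},\tag{16}
$$
with minimizer $U=M_wC$. The right side is a minimum of affine functions of $w$, which proves concavity.

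For large $t$, the matrix $tI-L_w-\sigma I$ has nonnegative entries and row sums $t-\sigma<t$. The Neumann series then shows that $M_w$ has nonnegative entries. Finally, (15) holds because $M_w$ is symmetric and $M_w\mathbf 1=\mathbf 1$. ∎

By (15), an embedding that nearly preserves pairwise distances nearly preserves $\langle C,H_wC\rangle$ for all $w$ at once. The gains may therefore be chosen after a random embedding has been drawn.

### 5.3 Reducing the SDP to the Auxiliary Problem

One run of the iteration of Section 3 produces both feasible gains and a dual point.

**Proposition 7.** Let $C=PC\ne0$, and let $(A,U,p)$ be the output of the iteration for (3). Put $w_{ij}=p_{ij}/\sum_kp_{ik}$. Then $w\in\mathcal W$ and
$$
\chi(\rho(U))\le\frac{\langle C,H_wC\rangle}{\|C\|^2}+4\eta.\tag{17}
$$

**Proof.** The entries of $\pi(y)$ add up to at least one, so $w$ is well defined and feasible. Assume $\|C\|=1$ and put $\nu=\langle C,H_wC\rangle\le1$. By (2), $p\le e^\eta w$. Restricting to $A'=U'$ and using (16), we find $\min J_p\le e^\eta\sigma\nu$.

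For every port,
$$
\|u_i-u_j\|^2\le(1+1/\alpha)\big(\|a_i-u_j\|^2+\alpha\|a_i-u_i\|^2\big).
$$
Take the maximum over $j$, bound it by the $\alpha$-norm, and sum over $i$. Together with (12), this gives
$$
Q(U)+\sigma\|U-C\|^2\le(1+\eta)J(A,U)\le\sigma(1+\eta)(e^\eta\nu+\eta)\le\sigma(\nu+4\eta).
$$
Let $t=\|PU\|$. Then $\|U-C\|\ge\|PU-C\|\ge|1-t|$. If $t>0$, the left side above is at least
$$
\rho(U)t^2+\sigma(1-t)^2\ge\sigma\chi(\rho(U)).
$$
If $t=0$, it is at least $\sigma=\sigma\chi(\infty)$. ∎

We do not use the relaxed program (NP) of Zhang et al. (2017). As printed, that program has no saddle point. In their notation, the derivative of its objective in the free variable $\mu^{(i)}$ is $-\mathbf 1^T\nabla f_\varepsilon(X^{(i)})\mathbf 1$. This is always negative, because $\nabla f_\varepsilon$ is positive definite.

### 5.4 Distributed Algorithm and Its Convergence

Given $0<\varepsilon\le1/2$, put
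$$
\Lambda=\frac{\ln(N/\varepsilon)}{\varepsilon},\qquad\eta=\frac\varepsilon{50},\qquad K=\Big\lceil\frac{\ln N}{\eta^2}\Big\rceil,\qquad r=\Big\lceil\frac{c'\ln(N/\eta)}{\eta^2}\Big\rceil,
$$
where $c'$ is a large absolute constant. Then $\alpha$ and $\eta K$ are $O(\Lambda)$, while $K$ and $r$ are $O(\Lambda^2)$.

The nodes first build a breadth-first tree from node 1 and broadcast its depth. The tree serves only to form and broadcast network-wide sums. The nodes then run the following *stage* for $\sigma=4,2,1,\frac12,\dots$, until the test in step 3 succeeds.

1. For $k=1,\dots,K$, write $S_k=\sum_{l<k}H_{w^l}$ and $X_k=e^{-\eta S_k/2}$, and do the following.
   - Each node draws its row of a fresh matrix $\Xi_k\in\mathbb R^{N\times r}$, whose entries are independent centred Gaussians of variance $1/r$.
   - The nodes compute $C_k=P\tilde X_k\Xi_k$, where $\tilde X_k$ is the approximation of $X_k$ in Lemma 8 below.
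   - They run the iteration for (3) with $C=C_k$, and obtain $U_k$ and $w^k$ as in Proposition 7.
   - They evaluate $\rho(U_k)$.
2. Put $w=\frac1K\sum_kw^k$, and let $U$ be a matrix $U_k$ with the smallest value of $\rho$.
3. If $\rho(U)\ge\sigma$, stop and return $(w,U)$.

No $N\times N$ matrix is ever formed.

**Lemma 8.** There is a symmetric matrix $\tilde X_k$, determined by $w^1,\dots,w^{k-1}$, that can be applied to a vector in $O(\Lambda^4/\sqrt\sigma)$ rounds and satisfies
$$
\|(\tilde X_k-X_k)z\|\le\tfrac\eta6\|X_kz\|\qquad\text{for all }z\in\mathbb R^N.\tag{18}
$$

**Proof.** Replace each $M_{w^l}$ in $S_k$ by its approximation from Proposition 5(c). This gives a symmetric $\tilde S$ with $\|\tilde S-S_k\|_{op}\le K\zeta$ and $\|\tilde S\|_{op}\le2K$. Let $\tilde X_k$ be the Taylor polynomial of degree $n$ of $e^{-\eta\tilde S/2}$. Then
$$
\|\tilde X_k-X_k\|_{op}\le e^{\eta K}\Big(\eta K\zeta+\frac{(\eta K)^{n+1}}{(n+1)!}\Big).
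$$
With suitable $n=O(\Lambda)$ and $\ln(1/\zeta)=O(\Lambda)$, the right side is at most $\frac\eta6e^{-\eta K/2}$. This implies (18), since $X_k\succeq e^{-\eta K/2}I$. Applying $\tilde X_k$ needs at most $nK$ approximate resolvents, each costing $O(\Lambda/\sqrt\sigma)$ rounds. ∎

**Theorem 9.** Let $\mathcal G$ be any connected graph, and let $0<\varepsilon\le1/2$.

(i) The algorithm always stops within $O(\Lambda^8/\sqrt{\lambda^*})$ rounds and returns gains $w\in\mathcal W$. Node $i$ stores $O(d_i\Lambda^2)$ numbers.

(ii) With probability at least $1-\varepsilon/N$,
$$
(1-\varepsilon)\,\rho(U)\le\lambda_2(L_w)\le\lambda^*\le\rho(U).\tag{19}
$$

(iii) Run the algorithm for $\varepsilon=\frac12,\frac14,\frac18,\dots$, and define $(\Phi,v)$ by (13). Almost surely, the distance from $(w,\Phi,v)$ to the set of optimal primal-dual solutions of (P) and (D) tends to zero.

**Proof.** (i) Since $\rho(U)\ge\lambda^*$, the test succeeds at the latest in the first stage with $\sigma\le\lambda^*$. By Proposition 5(a), every stage has
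$$
\sigma\ge\lambda^*/2\ge1/(2N^2).
$$
So the assumption of Section 3 holds, and there are $O(\ln N)$ stages.

In one stage, the products $\tilde X_k\Xi_k$ take $O(Kr\Lambda^4/\sqrt\sigma)=O(\Lambda^8/\sqrt\sigma)$ rounds. By Proposition 4 and $K\ln^2(N/\eta)=O(\Lambda^3)$, the $K$ auxiliary problems take $O(\Lambda^{15/2}/\sqrt\sigma)$ rounds. The sum of $1/\sqrt\sigma$ over the stages is geometric and is $O(1/\sqrt{\lambda^*})$.

Applying $P$ and evaluating $\rho(U_k)$ require $O(r)$ network-wide sums for each $k$. By Proposition 5(b), each sum takes $O(\ln N/\sqrt{\lambda^*})$ rounds, and so does building the tree. Over all stages this contributes $O(\Lambda^6/\sqrt{\lambda^*})$ rounds.

Node $i$ keeps $O(K)$ gains for each incident edge and $O(d_i)$ vectors of length $r$. This proves (i).

(ii) Condition on everything drawn before $\Xi_k$. For nodes $a\ne b$, the squared distance between rows $a$ and $b$ of $C_k$ equals $\|\tilde X_k(e_a-e_b)\|^2\,\xi/r$, where $\xi$ is chi-squared with $r$ degrees of freedom. Use Lemma 1(d) with $t=\eta/3$, together with (18). Except with probability $N^2e^{-r\eta^2/72}$, we get for all pairs
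$$
(1-\eta)\|X_k(e_a-e_b)\|^2\le\|C_k^T(e_a-e_b)\|^2\le(1+\eta)\|X_k(e_a-e_b)\|^2.\tag{20}
$$
At most $O(K\ln N)$ matrices are drawn. For large $c'$, (20) therefore holds throughout the algorithm with probability at least $1-\varepsilon/N$. Assume this event and consider the last stage.

Write $H_k=H_{w^k}$ and
$$
\tau_k=\operatorname{tr}(Pe^{-\eta S_k}),\qquad\nu_k=\frac{\langle C_k,H_kC_k\rangle}{\|C_k\|^2}\in[0,1].
$$
Apply (15) and the identity $\|PC\|^2=\frac1N\sum_{a<b}\|c_a-c_b\|^2$ to both $C_k$ and $X_k$. All coefficients are nonnegative, so (20) gives
$$
\operatorname{tr}(H_ke^{-\eta S_k})\ge\frac{\langle C_k,H_kC_k\rangle}{1+\eta},\qquad\|C_k\|^2\ge(1-\eta)\tau_k>0 .
$$
These inequalities hold even though $H_k$ depends on $\Xi_k$.

The subspace $\mathbf 1^\perp$ is invariant under every $H_k$, and $e^{-\eta H_k}\preceq I-\eta(1-\eta)H_k$. Lemma 1(c), applied on this subspace, yields
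$$
\tau_{k+1}\le\tau_k\Big(1-\eta\frac{(1-\eta)^2}{1+\eta}\nu_k\Big)\le\tau_k\,e^{-\eta(\nu_k-3\eta)}.
$$
By Proposition 7 and the choice of $U$, every $\nu_k$ is at least $\chi(\rho(U))-4\eta$. Since $\tau_1<N$,
$$
e^{-\eta\lambda_2(S_{K+1})}\le\tau_{K+1}\le Ne^{-\eta K(\chi(\rho(U))-7\eta)} .
$$
Proposition 6 gives $H_w\succeq S_{K+1}/K$. Taking logarithms and using $\ln N\le\eta^2K$, we conclude that
$$
\chi(\lambda_2(L_w))=\lambda_2(H_w)\ge\chi(\rho(U))-8\eta .
$$

Put $x=\chi(\lambda_2(L_w))$ and $y=\chi(\rho(U))$, so that $0\le y-x\le8\eta$. The stopping test gives $y\ge1/2$, and $\sigma\ge\lambda^*/2$ gives $x\le2/3$. In particular $y<1$, so $\rho(U)$ is finite. Finally,
$$
\frac{\lambda_2(L_w)}{\rho(U)}=\frac xy\cdot\frac{1-y}{1-x}\ge(1-16\eta)(1-24\eta)\ge1-\varepsilon .
$$

(iii) The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely (19) holds in all but finitely many runs. The corresponding triples $(w,\Phi,v)$ are feasible and bounded. Each of their cluster points is feasible with zero duality gap, and hence optimal. ∎

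Simulated on one processor, the algorithm uses $O(|\mathcal E|\Lambda^8/\sqrt{\lambda^*})$ operations, where $|\mathcal E|$ is the number of edges.

**Example 10.** Let $\mathcal G$ consist of two cliques of equal size that share one node. With uniform gains, the vector equal to $\pm1$ on the two sides and $0$ at the shared node shows that $\lambda_2\le3/(N-1)$. If every other node points at the shared node, then $\lambda_2\ge1$, so $\lambda^*\ge1$. For fixed $\varepsilon$, Theorem 9 finds nearly optimal gains in a number of rounds polylogarithmic in $N$, although all degrees are of order $N$.

### 5.5 A Lower Bound

The factor $1/\sqrt{\lambda^*}$ cannot be reduced by sending longer messages. The proof is an indistinguishability argument in the tradition of Linial (1992).

**Proposition 11.** For integers $k\ge8$ and $m\ge1$, let $\mathcal G$ be the Cartesian product of a cycle of length $4k$, a cycle of length $k$ and a complete graph on $m$ nodes. Then $2/k^2\le\lambda^*\le2.5/k^2$.

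Consider any randomized distributed algorithm, with unlimited messages and local computation, and let $t\le1/(3\sqrt{\lambda^*})$. For some labelling of the nodes, the gains $w\in\mathcal W$ held after $t$ rounds satisfy
$$
\mathbb E\,\lambda_2(L_w)\le\tfrac59\lambda^*.
$$

**Proof.** Call a port *long* or *short* if it runs along the first or the second cycle, respectively. Let $h=4\sin^2(\pi/(4k))$ be the algebraic connectivity of the long cycle. For $k\ge8$ we have $2.4/k^2\le h\le2.5/k^2$, and the short cycle has algebraic connectivity at least $15h$.

Let every node spread gain $0.9$ evenly over its long ports, $0.06$ over its short ports and $0.04$ over its remaining ports. If $m=1$, the last share goes to the short ports. The Laplacian eigenvalues of a Cartesian product are sums of eigenvalues of its factors. Hence
$$
\lambda^*\ge\min\{0.9h,\ 0.06\cdot15h,\ 0.08\}=0.9h .
$$

For arbitrary $w\in\mathcal W$, let $b_i$ be the total gain of node $i$ on its long ports. Map the long cycle onto a regular polygon inscribed in the unit circle, and use the two coordinates as test vectors. This gives
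$$
\lambda_2(L_w)\le\frac hN\sum_ib_i.\tag{21}
$$
Thus $0.9h\le\lambda^*\le h$, which proves the first claim. It also gives $t\le k/4\le k/2-2$.

Now label the nodes uniformly at random. The gains of node $i$ after $t$ rounds depend only on the labelled ball of radius $t+1$ around $i$ and on the random draws inside it. Since $2t+3<k$, this ball wraps around neither cycle. It therefore has an automorphism that fixes $i$ and exchanges the long and short directions. This automorphism preserves the joint law of the labels and the draws.

Node $i$ thus puts the same expected gain on its long ports as on its short ports, so $\mathbb E\,b_i\le1/2$. By (21),
$$
\mathbb E\,\lambda_2(L_w)\le h/2\le\tfrac59\lambda^*.
$$
This holds on average over the labellings, and hence for at least one of them. ∎

## 6. Conclusion

Nearly optimal port gains, together with a dual certificate, can be computed on any connected network with one number per message. The number of rounds is $1/\sqrt{\lambda^*}$ times a polynomial in $\ln N$ and $1/\varepsilon$, and repeated runs converge almost surely to the optimal set of the unrelaxed SDP. For each fixed $\varepsilon\le1/4$, Proposition 11 shows that this bound is optimal as a function of $\lambda^*$, up to a power of $\ln N$.

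The exponent 8 has not been optimized, and the result concerns scaling with the network rather than speed on small examples. The best dependence on $\varepsilon$, the effect of rounding, and the existence of a deterministic method with the same bound remain open.
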